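\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\CE{\mathcal{E}}
\def\CM{\mathcal{M}}
\def\bR{\mathbb{R}}
\def\Ai{\mathrm{Ai}}
\def\re{\mathrm{Re}\,}

\begin{document}
\title{What a regular data-robust risk estimates -- exact guarantees for extreme risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For heavy-tailed data, the supremum defining Cohen's data-robust (DR) risk is infinite. Cohen proposed reporting a local maximum instead, calling the estimate regular when this is possible. We ask what the local maximum estimates, and whether its disappearance matters for other estimators. Under every model which the local maximum can select, we show that its error has nonpositive entropic risk. This holds at every sample size and in every dimension, for convex risks in exponential families with convex variance function. In one dimension the condition on the variance function is necessary. For the expected shortfall, Value at Risk and other distortion risks of a Pareto law, we then solve the equation which makes this entropic risk zero. The formal solution is real on every regular sample and lies just below the DR value. It breaks down at an Airy zero, a vanishing fraction of a standard error beyond the last regular sample. Past the corresponding tail index, no estimator satisfies the equation even approximately.
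\end{abstract}

\section{Introduction}

A capital requirement computed from data is itself a gamble, since it may fall short of the risk it is meant to cover. A margin for statistical uncertainty should therefore come with a statement about the size of this shortfall. Such a statement is most useful in the tail of a distribution, where observations are few.

The DR-expectation of Cohen \cite{Cohen2016} produces a margin by maximizing, over all models, the risk less $1/k$ times the negative log-likelihood ratio. In \cite{Cohen2017}, Cohen showed that this supremum is infinite for the usual tail risks of a Pareto distribution. His remedy discards models of small likelihood. The result is called \emph{regular} if the maximum is then attained away from the boundary, and regularity is proposed as a test of whether the data can support an estimate. Sufficient conditions are given for the test to be passed in large samples.

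This procedure keeps a local maximum and ignores an infinite global one. What does the number it returns estimate? And when the local maximum disappears, has something happened to the statistical problem, or only to this method?

Both questions are answered by one quantity. For an estimator $T$ of a risk $R$, put
\[C_T=E\big[e^{k(R-T)}\big],\]
with the same $k$ as in the penalty. We call $T$ \emph{safe} if $C_T\le1$ and \emph{calibrated} if $C_T=1$. We prove the following.
\begin{itemize}
\item The local maximum is safe under each model it can select, provided the risk and the variance function are convex in the mean parameter (Theorem \ref{thm:safe}). No term involving the sample size or the dimension appears. The same local maximum gives a lower bound for the mean of every safe estimator (Proposition \ref{prop:lower}).
\item In the Pareto model, $C_T\equiv1$ has a unique formal solution $-k^{-1}\log U$, where $U$ is a function of the Hill estimator which changes sign. On every regular sample $U$ is positive. This gives a safe estimator which is never larger than the DR value, and is calibrated up to an exponentially small error (Theorem \ref{thm:exact}).
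\item The threshold is sharp. Beyond the heaviest tail which a local maximum can select, calibration fails by an exponential factor for every estimator (Theorem \ref{thm:impossible}). The first zero of $U$ lies immediately after the last regular sample, at a distance which we identify (Theorem \ref{thm:airy}).
\end{itemize}

The closest earlier guarantees come from large deviations. Van Parys, Mohajerin Esfahani and Kuhn \cite{VEK} showed that a worst case over a relative entropy ball is the least conservative estimate whose probability of disappointment decays at a given rate. Henkes, van Parys and Zwart \cite{HVZ} found that an entropy-penalized supremum separates safe from unsafe capital rules in a ruin model. G\"osgens, van Parys and Zwart \cite{GVZ} proved an optimality result of this kind for a rescaled Hill estimator. These optimality theorems concern exponential rates, and so leave subexponential factors undetermined. They allow more general models than ours. Within a parametric model, we obtain the constant $1$ at each sample size, and compare with all measurable estimators.

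The criterion itself is not new. Safety is an exponential stochastic inequality in the sense of Gr\"unwald, P\'erez-Ortiz and Mhammedi \cite{GPM}. Calibration is unbiasedness for the LINEX loss, see Klebanov \cite{Klebanov} and Zellner \cite{Zellner}, and is related to the unbiased risk estimation of Pitera and Schmidt \cite{PS}. Unbiased estimators were constructed by Laplace inversion in Tate \cite{Tate}, and Bar-Lev and Enis \cite{BE} characterized when they are nonnegative everywhere. Our $U$ never is, and the problem is to find where it first fails.

Section \ref{sec:DR} recalls the DR construction, Section \ref{sec:safe} treats exponential families, and Section \ref{sec:heavy} treats Pareto tails. Two saddle point arguments are left to the Appendix.

\section{DR-expectations}\label{sec:DR}

We use the exponential family setting of \cite{Cohen2017}, parametrized by the mean.

\begin{assumption}\label{assn:exp}
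The observations $X_1,\dots,X_N$ are iid, with density $\exp\{\langle\vartheta,Y(\cdot)\rangle-A(\vartheta)\}$ relative to a fixed measure. The natural parameter space is open in $\bR^d$, and $\nabla^2A$ is positive definite.
\end{assumption}

The mean $m=\nabla A(\vartheta)$ of $Y$ ranges over an open convex set $\CM$. We write $\vartheta(m)$ for the inverse map, $V(m)=\nabla^2A(\vartheta(m))$ for the variance function, and $P_m$ for the law of the whole sample. Let $\hat m=N^{-1}\sum_iY(X_i)$. When $\hat m=x\in\CM$, the negative log-likelihood ratio, or divergence, of the model $m$ is
\[\alpha_x(m)=N\big\{\langle\vartheta(x)-\vartheta(m),x\rangle-A(\vartheta(x))+A(\vartheta(m))\big\}=E_x\Big[\log\frac{dP_x}{dP_m}\Big].\]

Let $R(m)\in(-\infty,\infty]$ be the risk of a position under the model $m$. For an uncertainty aversion $k>0$, put
\[f_x(m)=R(m)-\frac1k\alpha_x(m),\qquad \CE^\delta(x)=\sup\{f_x(m):\alpha_x(m)\le N^\delta\}.\]
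Then $\CE^\delta(\hat m)$ is the truncated DR-risk of \cite{Cohen2017}, with curvature parameter $\gamma=1$. It is \emph{regular} if it is finite and attained where $\alpha_x(m)<N^\delta$. A regular value is a local maximum of $f_x$, and it will be convenient to follow local maxima without reference to $\delta$.

\begin{definition}
A regular branch is a $C^1$ map $m^*:W\to\CM$, on an open convex set $W\subseteq\CM$, such that for each $x\in W$ the function $R$ is $C^2$ near $m^*(x)$, and $m^*(x)$ is a critical point of $f_x$ with negative definite Hessian. The regular DR-risk on this branch is
\[D(x)=f_x(m^*(x))\quad\text{for }x\in W,\qquad D(x)=\infty\quad\text{otherwise}.\]
\end{definition}

\begin{definition}
An estimator is a measurable function $T$ of the sample with values in $(-\infty,\infty]$. Where $R(m)<\infty$, we put
\[C_T(m)=E_m\big[e^{k(R(m)-T)}\big].\]
We say that $T$ is safe at $m$ if $C_T(m)\le1$, and calibrated at $m$ if $C_T(m)=1$.
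\end{definition}

The value $\infty$ represents declining to give an estimate. Safety says that the entropic risk $k^{-1}\log C_T$ of the shortfall $R-T$ is at most zero. In particular,
\begin{equation}\label{eq:markov}
P_m\big(R(m)>T+y\big)\le e^{-ky}\qquad\text{for all }y\ge0.
\end{equation}
One can be safe by always declining, so we shall also want $C_T$ to be close to $1$.

\begin{remark}
Safety does not follow from the definition of the DR-risk, even without truncation. The definition bounds $k$ times the shortfall by $\alpha_{\hat m}(m)$. This is typically of size $d/2$, and $E_m[e^{\alpha_{\hat m}(m)}]$ is infinite for Pareto data.
\end{remark}

\section{Guarantees from regularity}\label{sec:safe}

The shortfall of a regular DR-risk can be written exactly as a log-likelihood ratio less a Taylor remainder. We write $V'(m)[v]$ for the derivative of $V$ in the direction $v$, and
\begin{align*}
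\Phi(m)&=m-\frac kNV(m)\nabla R(m),\\
B_x(x')&=D(x')-D(x)-\langle\nabla D(x),x'-x\rangle.
\end{align*}

\begin{lemma}\label{lem:identity}
Suppose $R$ is $C^2$ near $m$. Then $m$ is a critical point of $f_x$ if and only if $x=\Phi(m)$. Its Hessian is then negative definite if and only if
\[K=V(m)+V'(m)[x-m]-\frac kNV(m)\nabla^2R(m)V(m)\]
is positive definite. On a regular branch, with $m=m^*(x)$,
\begin{equation}\label{eq:derivs}
k\nabla D(x)=N\big(\vartheta(m)-\vartheta(x)\big),\qquad k\nabla^2D(x)=N\big(K^{-1}-V(x)^{-1}\big),
\end{equation}
and on the event $\{\hat m\in W\}$,
\begin{equation}\label{eq:identity}
k\big(R(m)-D(\hat m)\big)=\log\frac{dP_x}{dP_m}-kB_x(\hat m).
\end{equation}
\end{lemma}
\begin{proof}
Let $H=A-\frac kNR\circ\nabla A$, and let $A^*$ be the convex conjugate of $A$. Then
\[\frac kNf_x(m)=\langle\vartheta(m),x\rangle-H(\vartheta(m))-A^*(x).\]
At $\vartheta(m)$ we have $\nabla H=\Phi(m)$ and
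\[\nabla^2H=V-\frac kN\nabla^3A[\nabla R]-\frac kNV(\nabla^2R)V.\]
The chain rule gives $\nabla^3A[v]=V'[Vv]$, so $\nabla^2H=K$ when $x=\Phi(m)$. Definiteness at a critical point does not depend on the parametrization, so the first two claims follow.

The formula for $\nabla D$ holds because $m^*(x)$ is critical and $\nabla A^*=\vartheta$. Differentiating $\nabla H(\vartheta(m^*(x)))=x$ shows that $\vartheta\circ m^*$ has Jacobian $K^{-1}$, which gives $\nabla^2D$. Finally,
\begin{align*}
\log\frac{dP_x}{dP_m}&=\alpha_x(m)+N\langle\vartheta(x)-\vartheta(m),\hat m-x\rangle\\
&=k\big(R(m)-D(x)-\langle\nabla D(x),\hat m-x\rangle\big),
\end{align*}
which is \eqref{eq:identity}.
\end{proof}

We call $V$ convex if $m\mapsto v^\top V(m)v$ is convex for every $v\in\bR^d$.

\begin{theorem}\label{thm:safe}
Let Assumption \ref{assn:exp} hold.
\begin{enumerate}[(i)]
\item Suppose $V$ and $R$ are convex. For all $N$ and $k$, and every regular branch, $D(\hat m)$ is safe at every $m\in m^*(W)$.
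\item Suppose $d=1$ and $V$ is not convex. Then this conclusion fails for $R(m)=m$, for some $N$, $k$ and regular branch.
\end{enumerate}
\end{theorem}
\begin{proof}
For $m=m^*(x)$, the identity \eqref{eq:identity} gives
\begin{equation}\label{eq:CD}
C_D(m)=E_x\big[e^{-kB_x(\hat m)}I_{\{\hat m\in W\}}\big].
\end{equation}
In case (i), at each point of the branch,
\[0\prec K\preceq V(m)+V'(m)[x-m]\preceq V(x).\]
Inversion reverses the order of positive definite matrices, so $D$ is convex on $W$ by \eqref{eq:derivs}. Thus $B_x\ge0$ and $C_D(m)\le1$.

In case (ii), choose $m$ with $V''(m)<0$ and take $k=tN$. For a sufficiently small fixed $t>0$, the point $x=m-tV(m)$ lies in $\CM$, and
\[K=V(m)\Phi'(m)=V(m)+V'(m)(x-m)>V(x)>0.\]
A local inverse of $\Phi$ is then a regular branch. Neither this branch nor $D$ depends on $N$. By \eqref{eq:derivs} and the central limit theorem, $kB_x(\hat m)$ converges in law under $P_x$ to $\frac12(V(x)/K-1)Z^2$, where $Z$ is standard normal. Fatou's lemma in \eqref{eq:CD} gives $\liminf_NC_D(m)\ge\sqrt{K/V(x)}>1$.
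\end{proof}

\begin{remark}
Passing from convexity to a bound without a prefactor, by tilting along a tangent, is the classical argument behind Chernoff's bound and Csisz\'ar's inequality for convex sets \cite{Csiszar}. The point here is that $D$, which is defined as a difference of convex functions, is itself convex.
\end{remark}

\begin{example}
The variance function is convex for the normal location, Poisson, gamma, negative binomial and inverse Gaussian families, and for their products. In the normal case with $R(m)=m$ and variance $\sigma^2$, we have $D(x)=x+k\sigma^2/(2N)$. This is Zellner's estimator \cite{Zellner}, and $C_D\equiv1$, so the constant in (i) cannot be improved. For Bernoulli observations $V(m)=m(1-m)$, and (ii) applies.
\end{example}

The change of measure used above also limits what any competitor can do.

\begin{proposition}\label{prop:lower}
If $T$ is safe at $m$, then $E_x[T]\ge f_x(m)$ for every $x\in\CM$. In particular, if $T$ is safe at $m^*(x)$, then $E_x[T]\ge D(x)$. In this case we also have
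\[P_x\big(\hat m\in W,\ T\le D(\hat m)-B_x(\hat m)-y\big)\le e^{-ky}\qquad\text{for }y\ge0.\]
\end{proposition}
\begin{proof}
Safety can be written as
\[E_x\Big[\exp\Big\{k(R(m)-T)-\log\frac{dP_x}{dP_m}\Big\}\Big]\le1.\]
Jensen's inequality gives the first claim, as in the Donsker--Varadhan formula. For $m=m^*(x)$ and $\hat m\in W$, the exponent equals $k(D(\hat m)-B_x(\hat m)-T)$ by \eqref{eq:identity}. Markov's inequality gives the last claim.
\end{proof}

For instance, fix $R$, $k/N$ and the branch, and let $N\to\infty$. The DR margin $D(x)-R(x)$ is then a constant, while $B_x(\hat m)=O_P(1/N)$. No safe estimator undercuts the regular DR-risk by more than $O_P(1/N)$.

\subsection{Many tail indices}

Theorem \ref{thm:safe} also gives a guarantee for $\CE^\delta$ itself, without smoothness or a check of regularity. Suppose we have $d$ independent samples of size $N$, where the $j$th has the Pareto survival function $z^{-1/m_j}$ on $z\ge1$. The logarithms of the observations are exponential with means $m_j$, so
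\[V(m)=\mathrm{diag}(m_j^2),\qquad\alpha_x(m)=N\sum_j\Big(\frac{x_j}{m_j}-1-\log\frac{x_j}{m_j}\Big).\]

\begin{corollary}\label{cor:many}
Let $R$ be convex and nondecreasing in each coordinate, with a subgradient $b$ at $m$. Put $\sigma^2=N^{-1}\sum_jb_j^2m_j^2$. If $16k^2\sigma^2\le\min\{N^\delta,N/4\}$, then
\[P_m\big(R(m)>\CE^\delta(\hat m)+y\big)\le e^{-ky}+d\,(2/e)^N\qquad\text{for all }y\ge0.\]
\end{corollary}
\begin{proof}
Let $R_0\le R$ be the affine function with gradient $b$ and $R_0(m)=R(m)$. Put $t_j=kb_j/N\ge0$. Since $N\sum_jt_j^2m_j^2=k^2\sigma^2\le N/64$, each $t_jm_j\le1/8$. On $W=\prod_j(0,2m_j)$ we may therefore define
\[m_j^*(x)=\frac{2x_j}{1+\sqrt{1-4t_jx_j}},\qquad v_j=t_jm_j^*=1-\frac{x_j}{m_j^*}<\frac12.\]
By Lemma \ref{lem:identity}, this is a regular branch for $R_0$, with $K=\mathrm{diag}((m_j^*)^2(1-2v_j))$. It takes the value $m$ at $x_j=m_j(1-t_jm_j)$. Its DR-risk $D_0$ is thus safe at $m$.

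For $0\le v\le1/2$ we have $-v-\log(1-v)\le v^2$. As $v_j\le4t_jm_j$, it follows that $\alpha_x(m^*(x))\le16k^2\sigma^2\le N^\delta$. Hence $\CE^\delta\ge D_0$ on $W$. Now use \eqref{eq:markov} and the Chernoff bound $P_m(\hat m_j\ge2m_j)\le(2/e)^N$.
\end{proof}

\begin{example}
Let $R(m)$ be the expected shortfall of $\sum_jw_jZ_j^{-m_j}$, where $w_j\ge0$ and the $Z_j$ are uniform on $(0,1)$ with any prescribed copula. This is convex and nondecreasing in $m$, so the corollary applies. Here $\sigma$ is the delta-method standard error of the plug-in estimate, and the truncation level need only exceed $16k^2\sigma^2$. A likelihood confidence set would need a level of about $d/2$. The guarantee can therefore hold when the true model is, with high probability, among those discarded.
\end{example}

\section{Heavy tails}\label{sec:heavy}

We now take a single Pareto sample, with tail exponent $\theta=1/m$. Then $\hat m$ is the Hill estimator, and $S=N\hat m$ has a gamma law with shape $N$ and rate $\theta$.

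\begin{assumption}\label{assn:R}
The risk is a power series $R(m)=\sum_{n\ge0}a_nm^n$, with all $a_n\ge0$ and radius of convergence $r\in(0,\infty]$. It tends to infinity as $m\uparrow r$, and is infinite for $m\ge r$.
\end{assumption}

Every distortion risk $\int_0^1(1-p)^{-m}\,d\lambda(p)$ has nonnegative coefficients, as we see by expanding the exponential. The Value at Risk, expected shortfall and minmaxvar risk studied in \cite{Cohen2017} are
\begin{equation}\label{eq:three}
\beta^{-m},\qquad\frac{\beta^{-m}}{1-m},\qquad\frac1{1-m/\beta}\qquad(0<\beta<1),
\end{equation}
and all three satisfy Assumption \ref{assn:R}. We impose it for the rest of the paper.

Regularity is now easy to describe. We have $f_x'(m)=N(x-\Phi(m))/(km^2)$, where
\[\Phi(m)=m-\frac kNm^2R'(m),\qquad\Phi'(m)=1-\frac kN\sum_{n\ge1}n(n+1)a_nm^n.\]
The derivative $\Phi'$ decreases strictly from $1$ to $-\infty$ on $(0,r)$. Let $m_c$ be its zero, and put $x_c=\Phi(m_c)$. For $x<x_c$, the function $f_x$ has exactly one local maximum in $(0,r)$, at the solution $m^*(x)\in(0,m_c)$ of $\Phi(m)=x$. For $x\ge x_c$ it has none. We use this branch, with $W=(0,x_c)$, and set $m^*(x_c)=m_c$.

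It follows that the DR-risk is regular for some truncation level exactly when $\hat m<x_c$, and we call such a sample regular. Whenever $\CE^\delta(\hat m)$ is regular it equals $D(\hat m)$, whatever the value of $\delta$.

\subsection{The calibrated estimator}

Write $e^{-kR(m)}=\sum_jc_jm^j$ and $(N)_j=N(N+1)\cdots(N+j-1)$, and define the entire function
\[U(s)=\sum_{j\ge0}c_j\frac{s^j}{(N)_j}.\]
Since $E_m[S^j]=(N)_jm^j$, and $\sum_j|c_j|m^j<\infty$ for $m<r$, we have
\begin{equation}\label{eq:unbiased}
E_m[U(S)]=e^{-kR(m)}\qquad(0<m<r).
\end{equation}
By sufficiency and completeness, any $T$ calibrated on an open interval satisfies $E[e^{-kT}|S]=U(S)$. The only candidate depending on $S$ alone is therefore $-k^{-1}\log U(S)$. Its definition involves no optimization, and gives no indication of where $U$ is positive.

\begin{theorem}\label{thm:exact}
For every $N\ge1$ and $k>0$, we have $U(Nx)>0$ on $0\le x\le x_c$. Define
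\[T^*(x)=-\frac1k\log U(Nx)\quad\text{for }x<x_c,\qquad T^*(x)=\infty\quad\text{otherwise}.\]
\begin{enumerate}[(i)]
\item For $0<x<x_c$ we have $T^*(x)\le D(x)$.
\item If in addition $m=m^*(x)$ satisfies $\Phi'(m)>2/N$, then
\[k\big(D(x)-T^*(x)\big)\le\log\frac xm-\frac12\log\Big(\Phi'(m)-\frac2N\Big)+\frac1{12N}.\]
\item The estimator $T^*(\hat m)$ is safe at every $m\le m_c$. For $m<m_c$,
\[0\le1-C_{T^*}(m)\le\frac m{x_c-\Phi(m)}\exp\Big\{-N\int_m^{m_c}\frac{x_c-\Phi(v)}{v^2}\,dv\Big\}.\]
\end{enumerate}
\end{theorem}

As $x\le m^*(x)$, part (ii) shows that the two estimates differ by less than $1/k$ whenever $N\ge8$ and $\Phi'(m^*(x))\ge1/2$, however large the risk may be.

To prove the theorem, we let the sample size vary while holding $S$ fixed. For integers $\ell\ge1$, put
\[u_\ell(s)=\sum_{j\ge0}c_j\frac{s^{\ell+j-1}}{(\ell+j-1)!}.\]
Then $U(s)=(N-1)!\,s^{1-N}u_N(s)$, while $u_{\ell+1}'=u_\ell$ and $u_{\ell+1}(0)=0$. Differentiating $e^{-kR}$ gives $jc_j=-k\sum_{n=1}^jna_nc_{j-n}$. Comparing coefficients, we obtain
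\begin{align}
s\,u_\ell(s)&=\ell\,u_{\ell+1}(s)-k\sum_{n\ge1}na_nu_{\ell+1+n}(s),\label{eq:rec}\\
s\,U'(s)&=-k\,(N-1)!\,s^{1-N}\sum_{n\ge1}na_nu_{N+n}(s).\label{eq:Uprime}
\end{align}
All these series converge absolutely and locally uniformly, because $a_n$ and $c_j$ grow at most geometrically. We shall also use
\begin{equation}\label{eq:F}
\begin{gathered}
F_s(\theta)=s\theta-N\log\theta-kR(1/\theta),\\
F_s'(\theta)=s-N\Phi(1/\theta),\qquad\theta^2F_s''(\theta)=N\Phi'(1/\theta),
\end{gathered}
\end{equation}
and write $\theta_c=1/m_c$ and $s_c=Nx_c$.

The key step is that the first order condition of the DR problem is just what is needed to run an induction through \eqref{eq:rec}. The argument is in the spirit of Dobrushin's inductive proof that a lattice gas partition function does not vanish; see Scott and Sokal \cite{SS}.

\begin{lemma}\label{lem:ratio}
Let $0<x\le x_c$, $s=Nx$ and $m=m^*(x)$. Then
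\[0<u_{\ell+1}(s)\le m\,u_\ell(s)\qquad\text{for all }\ell\ge N.\]
\end{lemma}
\begin{proof}
By dominated convergence, $(\ell-1)!\,s^{1-\ell}u_\ell(s)=\sum_jc_js^j/(\ell)_j\to c_0>0$ as $\ell\to\infty$. So $u_\ell(s)$ is eventually positive and $u_{\ell+1}(s)/u_\ell(s)\to0$. The claim therefore holds for all large $\ell$.

Suppose it holds at every index greater than some $\ell\ge N$. Then $u_{\ell+1}>0$, and $u_{\ell+1+n}\le m^nu_{\ell+1}$ for all $n$. By \eqref{eq:rec} and the equation $\Phi(m)=x$,
\[s\,u_\ell\ge\big(N-kmR'(m)\big)u_{\ell+1}=\frac sm\,u_{\ell+1}.\]
This is the claim at $\ell$, and we conclude by downward induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Positivity follows from Lemma \ref{lem:ratio} and $U(0)=e^{-ka_0}$. Part (ii) is proved in the Appendix.

For (i), write $m=m^*(x)$. By \eqref{eq:Uprime} and Lemma \ref{lem:ratio},
\[x\frac{dT^*}{dx}=\sum_{n\ge1}na_n\frac{u_{N+n}(Nx)}{u_N(Nx)}\le mR'(m).\]
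On the other hand, \eqref{eq:derivs} with $\vartheta(m)=-1/m$ gives
\[xD'(x)=\frac Nk\Big(1-\frac xm\Big)=mR'(m).\]
So $D-T^*$ is nondecreasing. As $x\downarrow0$ we have $m\to0$ and $x/m\to1$, so both $D$ and $T^*$ tend to $a_0$. This proves (i).

For (iii), let $\theta=1/m\ge\theta_c$ and $I_\ell(\theta)=\int_0^{s_c}u_\ell(s)e^{-\theta s}ds$. The quantity of interest is
\[C(\theta):=C_{T^*}(m)=e^{kR(m)}\theta^NI_N(\theta).\]
Integration by parts gives $I_{\ell+1}=m(I_\ell-e^{-\theta s_c}u_{\ell+1}(s_c))$, and hence
\[I_{N+1+n}=m^{n+1}I_N-me^{-\theta s_c}\sum_{i=0}^nm^{n-i}u_{N+1+i}(s_c).\]
Integrating \eqref{eq:rec}, with $\ell=N$, against $e^{-\theta s}$ now yields
\[-I_N'(\theta)=N\Phi(m)I_N(\theta)-me^{-\theta s_c}Q(m),\]
where
\[Q(m)=Nu_{N+1}(s_c)-k\sum_{n\ge1}na_n\sum_{i=0}^nm^{n-i}u_{N+1+i}(s_c).\]
The logarithmic derivative of $e^{kR(1/\theta)}\theta^N$ is $N\Phi(m)$. Writing $F=F_{s_c}$, we deduce that
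\[C'(\theta)=mQ(m)e^{-F(\theta)}.\]
As $m\le m_c$, Lemma \ref{lem:ratio} shows that each term of the inner sum in $Q$ lies between $0$ and $m_c^nu_{N+1}(s_c)$. There are $n+1$ such terms, so
\[0=N\Phi'(m_c)\,u_{N+1}(s_c)\le Q(m)\le Nu_{N+1}(s_c).\]
Thus $C$ is nondecreasing on $[\theta_c,\infty)$. As $\theta\to\infty$, we have $S\to0$ in probability, and $C(\theta)\to e^{ka_0}U(0)=1$ by bounded convergence. Hence $C\le1$, which is safety.

In particular, since $u_N$ is positive on $(0,s_c]$,
\[u_{N+1}(s_c)=\int_0^{s_c}u_N(s)\,ds\le e^{\theta_cs_c}I_N(\theta_c)=e^{F(\theta_c)}C(\theta_c)\le e^{F(\theta_c)}.\]
By \eqref{eq:F}, $F$ is convex and strictly increasing on $[\theta_c,\infty)$. For $\theta>\theta_c$ it follows that
\[1-C(\theta)\le Nm\int_\theta^\infty e^{F(\theta_c)-F(t)}dt\le\frac{Nm}{F'(\theta)}e^{F(\theta_c)-F(\theta)}.\]
Substituting $F'(t)=N(x_c-\Phi(1/t))$ gives the stated bound.
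\end{proof}

\subsection{When regularity fails}

Theorem \ref{thm:exact} stops at the parameter $m_c$ and at the sample $x_c$. We now show that these are the right places to stop, beginning with the parameter.

\begin{theorem}\label{thm:impossible}
Let $0<h<1$, and suppose that $m_c<m/(1+h)$ and $m/(1-h)<r$. Every estimator $T$ which is safe at the two points $m/(1\pm h)$ satisfies
\[C_T(m)\le\exp\Big\{-\frac{Nh^2}8\Big|\Phi'\Big(\frac m{1+h}\Big)\Big|\Big\}.\]
Moreover, $U$ takes negative values on $(0,\infty)$, for every $N$ and $k$.
\end{theorem}
\begin{proof}
Let $G(\theta)=\theta^{-N}E_{1/\theta}[e^{-kT}]=C_T(1/\theta)e^{F_0(\theta)}$. This is the Laplace transform of a positive measure, so $G(\theta)^2\le G(\theta+h\theta)G(\theta-h\theta)$. With $\theta=1/m$, safety gives
\[2\log C_T(m)\le F_0(\theta+h\theta)+F_0(\theta-h\theta)-2F_0(\theta)\le h^2\theta^2\max_{|t-\theta|\le h\theta}F_0''(t).\]
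The function $v^2\Phi'(v)$ is negative and decreasing for $v>m_c$. By \eqref{eq:F}, the right hand side therefore equals $Nh^2(1+h)^{-2}\Phi'(m/(1+h))$, and the bound follows.

If $U$ were nonnegative, then \eqref{eq:unbiased} would make $e^{F_0}$ the Laplace transform of a positive measure. But $F_0''<0$ on $(1/r,\theta_c)$.
\end{proof}

If we fix $R$ and $k/N$, then $\Phi$ does not depend on $N$, and the two theorems give a dichotomy. Below $m_c$, one estimator has $1-e^{-cN}\le C_T(m)\le1$ for large $N$. Above $m_c$, every estimator which is safe on a fixed neighbourhood of $m$ has $C_T(m)\le e^{-cN}$. Here $c>0$ depends on $m$ and on the neighbourhood.

\begin{remark}
Some restriction on $m$ is unavoidable. Since $\sup_{m<r}f_x(m)=\infty$, Proposition \ref{prop:lower} shows that an estimator which is safe on all of $(0,r)$ has infinite mean under every model. The explosion found in \cite{Cohen2017} is thus shared by every method offering this guarantee for all $m$.
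\end{remark}

We turn to the sample. Let $z$ be the first positive zero of $x\mapsto U(Nx)$, so that $z>x_c$. Because $\Phi'(m_c)=0$, the numbers
\[p_n=\frac kNn(n+1)a_nm_c^n\qquad(n\ge1)\]
form a probability distribution. Put $\mu=\sum_nnp_n$ and $\nu=\sum_nn(n+1)p_n$. By Jensen's inequality,
\begin{equation}\label{eq:gap}
\frac1{\mu+1}\le\sum_{n\ge1}\frac{p_n}{n+1}=1-\frac{x_c}{m_c}\le\frac12.
\end{equation}

\begin{theorem}\label{thm:airy}
Let $N\to\infty$, with $R$ and $k$ allowed to depend on $N$, and suppose that $\nu^3=o(N\mu^4)$. Then
\[z=x_c+(\zeta+o(1))\,m_c\Big(\frac\mu{2N^2}\Big)^{1/3},\]
where $-\zeta=-2.338\ldots$ is the largest zero of the Airy function $\Ai$. Furthermore,
\[\sup_{m>0}P_m(x_c\le\hat m<z)=O\big((\mu^2/N)^{1/6}\big)\to0.\]
\end{theorem}

The proof is in the Appendix. In words, consider two checks on a sample: that the DR-risk is regular, and that the calibrated formula has not yet broken down. The first always implies the second. They agree with probability tending to one, uniformly in the true tail index.

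\begin{example}
For the tail index itself, $R(m)=m$, we find
\[U(s)=(N-1)!\,(ks)^{-(N-1)/2}J_{N-1}(2\sqrt{ks}).\]
Here $m_c=N/(2k)$, $\mu=1$ and $\nu=2$, and a sample is regular exactly when $2\sqrt{kS}<N$. Theorems \ref{thm:exact} and \ref{thm:airy} say that the first positive zero of the Bessel function $J_{N-1}$ exceeds $N$, and equals $N+(1.855\ldots+o(1))N^{1/3}$. This agrees with the classical results in Watson \cite{Watson}.
\end{example}

\subsection{Expected shortfall, Value at Risk and minmaxvar risk}

For the three risks in \eqref{eq:three}, the hypothesis of Theorem \ref{thm:airy} holds however far into the tail we look.

\begin{lemma}\label{lem:three}
For each risk in \eqref{eq:three}, and all $\beta$, $N$ and $k$,
\[\nu\le2\mu^2,\qquad\mu\le2+8(N/k)^{1/3}.\]
\end{lemma}
\begin{proof}
In each case $a_0=1$, and the sequence $(a_n)$ is positive and log-concave. For expected shortfall, this holds because convolution preserves log-concavity. Hence $(p_n)$ is log-concave, so its hazard rate is nondecreasing. Its tails $\bar p_i=\sum_{n>i}p_n$ then satisfy $\bar p_{i+j}\le\bar p_i\bar p_j$. Summing over $i,j\ge0$ gives $\nu/2\le\mu^2$.

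Let $q_n=a_nm_c^n$, and let $J\ge1$ be the first index with $q_J\le e^{-3}$. For $n\ge J$, log-concavity and $q_0=1$ give $q_{n+1}/q_n\le e^{-3/J}$. Thus
\[p_{n+1}/p_n\le(1+2/J)e^{-3/J}\le e^{-1/J},\]
and so $\mu\le J+\sum_{i\ge1}e^{-i/J}\le2J$. On the other hand,
\[\frac Nk=\sum_nn(n+1)q_n\ge e^{-3}\sum_{n<J}n(n+1)\ge\frac{(J-1)^3}{3e^3}.\]
This gives $J\le1+4(N/k)^{1/3}$.
\end{proof}

We also obtain a guarantee with no restriction on the true tail, which may even have infinite mean.

\begin{corollary}
Fix $k>0$. For the risks in \eqref{eq:three}, uniformly in $\beta\in(0,1)$, the expansion of Theorem \ref{thm:airy} holds and $\sup_mP_m(x_c\le\hat m<z)=O(N^{-1/18})$. There is also a constant $c>0$, depending only on $k$, such that for all $N$, $\beta$ and $y\ge0$,
\[\sup_{m>0}P_m\big(\hat m<x_c,\ R(m)>T^*(\hat m)+y\big)\le\max\big\{e^{-ky},\,e^{-cN^{1/3}}\big\}.\]
The same bound holds with $D$ in place of $T^*$.
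\end{corollary}
\begin{proof}
By Lemma \ref{lem:three}, $\nu^3/(N\mu^4)\le8\mu^2/N=O(N^{-1/3})$. So Theorem \ref{thm:airy} applies along every sequence of levels $\beta$, which gives the first claim.

For $m\le m_c$, use Theorem \ref{thm:exact}(iii) and \eqref{eq:markov}. For $m>m_c$, stochastic monotonicity, the Chernoff bound and \eqref{eq:gap} give
\[P_m(\hat m<x_c)\le P_{m_c}(\hat m<x_c)\le e^{-\alpha_{x_c}(m_c)}\le\exp\Big\{-\frac N{2(\mu+1)^2}\Big\},\]
and Lemma \ref{lem:three} bounds $\mu$. Finally, $D\ge T^*$.
\end{proof}

\begin{example}
Take the expected shortfall with $\beta=0.01$, $k=1$ and $N=1000$. Then $m_c\approx0.59$ and $x_c\approx0.50$. A sample is regular when its estimated tail exponent exceeds about $2.0$. The estimate is safe whenever the true exponent is at least about $1.7$. Under any heavier tail, the probability of a regular sample is at most $e^{-\alpha_{x_c}(m_c)}<10^{-5}$.
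\end{example}

\begin{remark}
We have assumed throughout that $\gamma=1$ and that the parametric model is correct. The generalized Pareto family with unknown scale is not an exponential family, and our arguments do not apply to it. We do not know whether its regular DR-risks are safe.
\end{remark}

\section*{Appendix}

Termwise integration shows that $u_N$ has Laplace transform $\theta^{-N}e^{-kR(1/\theta)}$, converging absolutely for $\re\theta>1/r$. When $N\ge2$ this transform is integrable along vertical lines. For real $\theta>1/r$ and $s>0$, Fourier inversion therefore gives
\begin{equation}\label{eq:inversion}
u_N(s)=\frac\theta{2\pi}\int_\bR e^{F_s(\theta(1+i\tau))}\,d\tau.
\end{equation}
Up to a constant, $F_{Nx}(\theta)$ is $-kf_x(1/\theta)$. The model selected by the DR-risk is thus a saddle point of this integral, and the contour through it never meets the models responsible for the explosion. The next lemma controls the integrand along the whole contour.

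\begin{lemma}\label{lem:vertical}
For $\theta=1/m\ge\theta_c$ and $\tau\in\bR$,
\[\big|e^{F_s(\theta(1+i\tau))-F_s(\theta)}\big|\le(1+\tau^2)^{-N\Phi'(m)/2}.\]
\end{lemma}
\begin{proof}
Write $\tau=\tan\varphi$ with $|\varphi|<\pi/2$, and $\kappa=\cos\varphi=(1+\tau^2)^{-1/2}$. Then $\re(1+i\tau)^{-n}=\kappa^n\cos n\varphi$. The inequality $|\sin(n\varphi/2)|\le n|\sin(\varphi/2)|$ gives $1-\cos n\varphi\le n^2(1-\kappa)$, so
\[1-\kappa^n\cos n\varphi=(1-\kappa^n)+\kappa^n(1-\cos n\varphi)\le n(n+1)(1-\kappa)\le-n(n+1)\log\kappa.\]
The real part of the exponent is therefore
\[N\log\kappa+k\sum_na_nm^n(1-\kappa^n\cos n\varphi)\le N\Phi'(m)\log\kappa.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
Let $\theta=1/m$, $s=Nx$ and $L=N\Phi'(m)$. Then $N\ge L>2$. Since $\cos\varphi\le e^{-\varphi^2/2}$ for $|\varphi|\le\pi/2$,
\[\int_\bR(1+\tau^2)^{-L/2}d\tau=\int_{-\pi/2}^{\pi/2}\cos^{L-2}\varphi\,d\varphi\le\sqrt{\frac{2\pi}{L-2}}.\]
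From the definitions, $F_s(\theta)=-kD(x)+N+N\log x$. Combining \eqref{eq:inversion} with Lemma \ref{lem:vertical}, we obtain
\[e^{kD(x)}U(s)\le\frac{N!\,e^N}{N^N}\cdot\frac xm\cdot\frac1{\sqrt{2\pi(L-2)}}.\]
The result follows from Stirling's bound $N!\le\sqrt{2\pi N}(N/e)^Ne^{1/(12N)}$.
\end{proof}

At $x_c$, the local maximum of $f_x$ merges with a local minimum. Two coalescing saddle points classically produce an Airy function, see Chester, Friedman and Ursell \cite{CFU}. Lemma \ref{lem:vertical} allows us to justify this when $R$ varies with $N$, even if the saddle approaches a pole of $R$.

\begin{proof}[Proof of Theorem \ref{thm:airy}]
Put $\epsilon=(2/(N\mu))^{1/3}$. As $\mu\ge1$ we have $\epsilon\to0$, and the hypothesis says that $\epsilon\nu/\mu\to0$. For $\re w\ge0$, define
\[\Psi(w)=F_{s_c}(\theta_c(1+\epsilon w))-F_{s_c}(\theta_c).\]
By \eqref{eq:F}, $\Psi(0)=\Psi'(0)=0$ and
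\[\Psi''(w)=\frac{N\epsilon^2}{(1+\epsilon w)^2}\sum_np_n\big(1-(1+\epsilon w)^{-n}\big).\]
Taylor's theorem gives $|1-(1+v)^{-n}-nv|\le n(n+1)|v|^2/2$ for $\re v\ge0$. Since $N\epsilon^3\mu=2$,
\[\big|(1+\epsilon w)^2\Psi''(w)-2w\big|\le\frac{\epsilon\nu}\mu|w|^2.\]
Hence $\Psi''(w)\to2w$ and $\Psi(w)\to w^3/3$, uniformly on bounded subsets of the half plane.

Now apply Lemma \ref{lem:vertical} with $\theta=\theta_c(1+\epsilon)$ and $\tau=\epsilon t/(1+\epsilon)$. Here
\[L:=N\Phi'(1/\theta)=(1+\epsilon)^2\epsilon^{-2}\Psi''(1)\to\infty.\]
For large $N$, Bernoulli's inequality gives, for all real $t$,
\[\big|e^{\Psi(1+it)-\Psi(1)}\big|\le\frac1{1+L\tau^2/2}=\frac1{1+\Psi''(1)t^2/2}\le\frac1{1+t^2/2}.\]
Let $s=s_c+ym_c/\epsilon$ with $y\ge0$. By \eqref{eq:inversion} and dominated convergence,
\[\frac{u_N(s)}{\epsilon\theta_ce^{F_s(\theta_c)}}=\frac1{2\pi i}\int_{1+i\bR}e^{yw+\Psi(w)}dw\longrightarrow\frac1{2\pi i}\int_{1+i\bR}e^{yw+w^3/3}dw=\Ai(-y),\]
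uniformly for bounded $y$. The limit is positive on $[0,\zeta)$ and changes sign at $\zeta$. By Lemma \ref{lem:ratio}, $u_N$ has no zero in $(0,s_c]$. Its first positive zero is therefore
\[Nz=s_c+(\zeta+o(1))\,m_c/\epsilon,\]
which is the stated expansion.

Finally, under every $P_m$ the density of $\log\hat m$ is at most $N^Ne^{-N}/(N-1)!\le\sqrt{N/(2\pi)}$. As $x_c\ge m_c/2$ by \eqref{eq:gap},
\[P_m(x_c\le\hat m<z)\le\sqrt{\frac N{2\pi}}\cdot\frac{2(z-x_c)}{m_c}=O\big((\mu^2/N)^{1/6}\big).\]
Since $\nu\ge\mu^2$, the hypothesis forces $\mu^2=o(N)$, so this tends to zero.
\end{proof}

\end{document}
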